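# Point-Based Approximations and Partial Linearizations

Claude

*Autonomous unpublished manuscript*

**Abstract** Robinson's point-based approximations (PBAs) are an axiomatic basis of Newton methods for nonsmooth and generalized equations. The model example is the partial linearization of a composition $h\circ\gamma$, where $h$ is of class $C^{1,1}$ and $\gamma$ is locally Lipschitz. We ask whether there are any others if the intermediate Banach space may be chosen freely. For locally Lipschitz functions from a Banach space $X\neq\{0\}$ into $Y=L^p(\mu)\ne\{0\}$, we show that every PBA is such a partial linearization if and only if $\dim X<\infty$ and either $p\ge 2$ or $\dim Y<\infty$. In these cases, Newton's method with a PBA is an isometric copy of Josephy's method for a generalized equation with smooth single-valued part. The intermediate space cannot always be chosen reflexive, even for $X=Y=\mathbb R$. The positive part rests on a $C^{1,1}$ Whitney extension theorem for doubling subsets of arbitrary Banach spaces, with values in a space having a $C^{1,1}$ bump function or in a space $C(T)$. The negative part rests on an averaged symmetry of second differences.

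**Keywords** Generalized Newton method · point-based approximation · partial linearization · generalized equation · Whitney extension · Lipschitz-free space

**Mathematics Subject Classification (2020)** 49J53 · 65J15 · 46T20 · 46B80

## 1 Introduction

Newton-type methods for a generalized equation

$$0\in f(x)+M(x),\qquad f:\Omega\subset X\to Y,\quad M:X\rightrightarrows Y, \tag{1.1}$$

replace $f$ at the iterate $x_k$ by a simpler function $\Sigma(\cdot,x_k)$ and determine $x_{k+1}$ from

$$0\in\Sigma(x_{k+1},x_k)+M(x_{k+1}). \tag{1.2}$$

If $f$ is smooth and $\Sigma(\cdot,x)$ is its linearization at $x$, this is Josephy's method [11]. For nonsmooth $f$, Robinson [16] isolated two inequalities for $\Sigma$ on which a Kantorovich-type theory can be built, and he called such $\Sigma$ a *point-based approximation* (PBA). For their use in (1.2), see Dontchev [6]. Robinson's example is the *partial linearization*

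$$\Sigma(x',x)=h(\gamma(x))+Dh(\gamma(x))\,(\gamma(x')-\gamma(x)) \tag{1.3}$$

of $f=h\circ\gamma$, where $\gamma$ is locally Lipschitz and $h\in C^{1,1}$.

Klatte and Kummer report in [12, sect. 7] that they know of no PBA outside this class. They also note in [12, §5.2] that their Kantorovich-type statement needs the composed form and therefore does not cover general PBAs. This suggests a question which we have not seen posed:

*Are Robinson's axioms just a description of his example? That is, does every PBA of a locally Lipschitz function have the form (1.3)?*

The question concerns $\Sigma$, since $f=\mathrm{id}\circ f$ is always a composition. The Banach space $Z$ on which $h$ acts is one of the unknowns. We obtain the following answers.

1. Yes, if $\dim X<\infty$ and $Y$ has a $C^{1,1}$ bump function or is a space $C(T)$. This covers $\mathbb R^m$, Hilbert spaces and $L^p$ for $2\le p\le\infty$ (Prop. 3).
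2. No, not even locally, if $\dim X=\infty$ and $Y\ne\{0\}$ (Prop. 4).
3. No, not even locally, if $X\neq\{0\}$ and $Y$ is an infinite-dimensional $L^p$ space with $1\le p<2$ (Prop. 5).

The link between the axioms and (1.3) is an extension problem of Whitney type. The $C^{1,1}$ extension theorem is due to Whitney and Glaeser in $\mathbb R^n$ [20, 9] and, for real values, to Wells and Le Gruyer in Hilbert spaces [19, 13]. For later results in Hilbert and superreflexive spaces we refer to [1, 2, 10]. Closest to our setting is the work of Bruè, Di Marino and Stra [4], which continues the Lipschitz theory of Lee and Naor [14]. They obtain $C^1$ extensions from doubling subsets of Banach spaces whose norm is $C^1$ away from the origin.

All these smooth extension theorems need smoothness of the ambient space. This is not available here, because the natural choice of $Z$ is a Lipschitz-free space, and for $X=\mathbb R$ it is $L^1$. We prove in Prop. 2 that, for doubling sets and the spaces $Y$ of item 1, $C^{1,1}$ extension is possible in *every* ambient Banach space. To our knowledge this is new even for $Y=\mathbb R$. Unlike the extension in [4], it cannot in general be given by a bounded linear operator (Remark 3).

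As in [12], the label "Theorem" is reserved for quoted results. Section 2 collects the tools and translates PBAs into Whitney fields. Section 3 contains the extension statement, and section 4 applies it to PBAs and to the method (1.2). In section 5 we construct the two counterexamples. Section 6 combines the results.

## 2 Pre-Requisites

### 2.1 Basic definitions

Throughout, $X,Y,Z$ are real Banach spaces, $B$ is the closed unit ball of the space in question, and $\Omega\subset X$ is open and nonempty. By $\operatorname{Lip}(u)$ we denote the least Lipschitz constant of $u$ on its domain. We write $h\in C^{1,1}$ if the Fréchet derivative $Dh$ exists and is locally Lipschitz.

**Definition 1** *(PBA [16], in the notation of [12])* Let $f:\Omega\to Y$ and $\Sigma:\Omega\times\Omega\to Y$ be continuous. Then $\Sigma$ is a *PBA for $f$ with constant $K$* if, for all $x,\bar x,x',x''\in\Omega$,

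$$\begin{array}{ll}(a)&\|f(x')-\Sigma(x',x)\|\le\tfrac12K\|x'-x\|^2,\\[2pt] (b)&\|\Sigma(x'',x)-\Sigma(x',x)-\Sigma(x'',\bar x)+\Sigma(x',\bar x)\|\le K\|x-\bar x\|\,\|x''-x'\|.\end{array}\tag{2.1}$$

**Definition 2** *(partial linearization)* We call $\Sigma$ a *partial linearization* on an open set $U\subset\Omega$ if (1.3) holds for all $x,x'\in U$ with some Banach space $Z$, some locally Lipschitz $\gamma:U\to Z$ and some $Y$-valued $h\in C^{1,1}$ defined on an open set containing $\gamma(U)$.

For a partial linearization, the mixed difference in (2.1)(b) equals

$$\big(Dh(\gamma(x))-Dh(\gamma(\bar x))\big)\big(\gamma(x'')-\gamma(x')\big).\tag{2.2}$$

**Definition 3** *(admissible spaces)* We call $Y$ *admissible* if one of the following holds.

(Y1) There is a function $b:Y\to[0,1]$ with bounded support, $b=1$ on $B$ and $\operatorname{Lip}(Db)<\infty$.

(Y2) $Y=C(T)$ for a compact Hausdorff space $T$.

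Condition (Y1) is invariant under isomorphisms. It holds for Hilbert spaces, and hence for finite-dimensional spaces. It also holds for $L^p(\mu)$ with $2\le p<\infty$, since the derivative of $\|\cdot\|^p$ is Lipschitz on bounded sets, cf. [5, chap. V]. Each space $L^\infty(\mu)$ is isometric to some $C(T)$.

**Definition 4** *(Whitney field)* Let $\emptyset\neq E\subset Z$. A family $(P_a)_{a\in E}$ of continuous affine maps $Z\to Y$ is a *Whitney field with constant $K$* if

$$\|P_a(z)-P_{a'}(z)\|\le K\|a-a'\|\,(\|z-a\|+\|z-a'\|)\qquad\forall a,a'\in E,\ z\in Z.\tag{2.3}$$

A differentiable $h:Z\to Y$ *extends* the field if $P_a(z)=h(a)+Dh(a)(z-a)$ for all $a\in E$, $z\in Z$.

Letting $z$ tend to infinity along rays, one obtains from (2.3)

$$\|DP_a-DP_{a'}\|\le 2K\|a-a'\|.\tag{2.4}$$

The set $E$ is *doubling with constant $m$* if, for all $r>0$, each ball of radius $2r$ in the metric space $E$ can be covered by $m$ balls of radius $r$. Subsets of an $n$-dimensional normed space are doubling with constant $5^n$.

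### 2.2 Some known facts

**Theorem 1** [18, chap. 3] (Lipschitz-free space). *For each nonempty metric space $\Omega$ there are a Banach space $\mathcal F(\Omega)$ and an isometric embedding $\delta:\Omega\to\mathcal F(\Omega)$ with the following property. Every Lipschitz map $u$ from $\Omega$ into a Banach space can be written as $u=P\circ\delta$ with a unique continuous affine map $P$, and $\|DP\|=\operatorname{Lip}(u)$.*

**Theorem 2** [8], [3, chap. 12] (Dvoretzky). *If $\dim X=\infty$ and $H$ is a finite-dimensional Hilbert space, then there is a linear map $L:H\to X$ with $\frac12\|v\|\le\|Lv\|\le\|v\|$ for all $v\in H$.*

### 2.3 Point-based approximations as Whitney fields

Maps with property (2.1)(b) are known in Banach space theory as two-Lipschitz maps, and their linearization on free spaces is known too, cf. [7]. We observe that (2.1)(a) supplies the remaining Whitney condition.

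**Proposition 1** *Let $\Sigma$ be a PBA for $f$ on $\Omega$ with constant $K$. Fix $x^0\in\Omega$ and put $g=\Sigma(\cdot,x^0)$. Then there is a Whitney field with constant $K$ on $\delta(\Omega)\subset\mathcal F(\Omega)$ such that*

$$\Sigma(x',x)=g(x')+P_{\delta(x)}(\delta(x'))\qquad\forall x,x'\in\Omega.\tag{2.5}$$

*Proof* By (2.1)(b), the function $\Sigma(\cdot,x)-g$ is Lipschitz. So Thm. 1 defines $P_{\delta(x)}$ through (2.5). Let $a=\delta(x)$, $a'=\delta(x')$ and $d=\|a-a'\|=\|x-x'\|$. Condition (b) and Thm. 1 give $\|DP_a-DP_{a'}\|\le Kd$. Condition (a) gives $\Sigma(x',x')=f(x')$ and $\|P_a(a')-P_{a'}(a')\|\le\frac12Kd^2$. Hence

$$\|P_a(z)-P_{a'}(z)\|\le Kd\,(\tfrac12d+\|z-a'\|).$$

The same holds with $a$ and $a'$ interchanged. The mean of both estimates yields (2.3), because $d\le\|z-a\|+\|z-a'\|$. ∎

**Remark 1** *(non-Lipschitz functions)* In the same notation,

$$\|(f-g)(x')-(f-g)(x)\|\le\tfrac12Kd^2+K\|x-x^0\|d.$$

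Thus $f-\Sigma(\cdot,x^0)$ is locally Lipschitz for every $x^0$. So a PBA never simplifies the non-Lipschitz part of $f$, which reappears in each auxiliary problem. This explains the lack of useful PBAs for merely continuous functions observed in [12, sect. 7].

The next example shows that one cannot avoid spaces like $\mathcal F(\Omega)$.

**Example 1** *(no reflexive intermediate space)* For $X=Y=\mathbb R$, the function

$$\Sigma(x',x)=x'+(x'-x)\,|x'-x|$$

is a PBA for $f(x)=x$ with $K=2$. Suppose that (1.3) holds near $0$. With $s_j=2^{-j}$ and large $j$, the elements

$$u_j=\frac{\gamma(s_j)-\gamma(s_{j+1})}{s_j-s_{j+1}}\in Z,\qquad v_j=\frac{Dh(\gamma(s_j))-Dh(\gamma(s_{j+1}))}{s_j-s_{j+1}}\in Z^*$$

are bounded. By (2.2), $v_j(u_i)$ is the mean of $-2\operatorname{sgn}(x'-x)$ over $[s_{i+1},s_i]\times[s_{j+1},s_j]$. It equals $-2$ for $i<j$ and $2$ for $i>j$. If $Z$ were reflexive, subsequences would have weak limits $u$ and $v$. The two iterated limits would then give both $v(u)=2$ and $v(u)=-2$. So $Z$ is not reflexive.

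## 3 Extension of Whitney Fields without Smooth Norms

Whitney's construction averages the maps $P_a$ at a scale comparable with $\operatorname{dist}(z,E)$. In a general Banach space this distance has no smooth substitute. We let the data choose the scale instead. At each scale, the position of $z$ is tested by linear functionals, and the agreement of the values $P_a(z)$ is tested by the bump function of $Y$. The average is then taken at a scale at which both tests are passed.

**Proposition 2** *(extension from doubling sets)* *Let $Z$ be any Banach space, let $E\subset Z$ be doubling with constant $m$, and let $Y$ be admissible. Then every $Y$-valued Whitney field on $E$ with constant $K$ is extended by some $h:Z\to Y$ with $\operatorname{Lip}(Dh)\le CK$, where $C$ depends only on $m$ and $Y$.*

*Proof* We may assume $K=1$. In Steps 1–5 we suppose (Y1), and $C$ denotes constants depending only on $m$ and $b$. The letters $r,s,\rho$ stand for integer powers of $2$. For differentiable $\phi$ put

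$$|D^2\phi|(z)=\limsup_{z'\to z}\frac{\|D\phi(z')-D\phi(z)\|}{\|z'-z\|}.$$

This quantity obeys the usual product and chain rule estimates. A bound for it on all of $Z$ is a bound for $\operatorname{Lip}(D\phi)$. Call $\phi:Z\to\mathbb R$ *$r$-tame* if $|\phi|+r\|D\phi\|+r^2|D^2\phi|\le C$ on $Z$.

Fix smooth functions $\psi,\vartheta:\mathbb R\to[0,1]$ with

$$\psi=1\text{ on }[-3,3],\quad\psi=0\text{ outside }(-4,4),\quad\vartheta=0\text{ on }(-\infty,\tfrac12],\quad\vartheta=1\text{ on }[1,\infty).$$

Let $N_r$ be a maximal subset of $E$ with mutual distances $\ge r$. Each point of $E$ has distance $<r$ from some point of $N_r$. By the doubling property, a set of diameter $\le100r$ contains at most $C$ points of $N_r$.

*Step 1: localization by functionals.* For distinct $c,c'\in E$ choose $\ell_{cc'}\in Z^*$ of norm one with $\ell_{cc'}(c-c')=\|c-c'\|$. For $a\in E$, let $I_s(a)$ be the set of pairs of distinct points of $N_s\cap(a+33sB)$, and put

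$$\chi_{r,a}(z)=\prod_{s\ge r}\ \prod_{(c,c')\in I_s(a)}\psi\big(\ell_{cc'}(z-a)/s\big).$$

On a bounded set, only finitely many factors differ from $1$. There are at most $C$ factors for each $s$, and they are $s$-tame with values in $[0,1]$. Summing geometric series, we see that $\chi_{r,a}$ is $r$-tame. Moreover,

$$\chi_{r,a}=1\ \text{ on }a+3rB,\qquad\chi_{r,a}\le\chi_{2r,a}.\tag{3.1}$$

The supports of these functions may be unbounded, but they are separated:

$$\|a-a'\|\ge16r\quad\Longrightarrow\quad\operatorname{dist}(\operatorname{supp}\chi_{r,a},\operatorname{supp}\chi_{r,a'})\ge4r.\tag{3.2}$$

Indeed, choose $s\ge r$ with $16s\le\|a-a'\|<32s$, and $c,c'\in N_s$ with $\|c-a\|<s$ and $\|c'-a'\|<s$. Then $(c,c')\in I_s(a)\cap I_s(a')$, and $\ell=\ell_{cc'}$ satisfies $\ell(a-a')\ge\|a-a'\|-4s\ge12s$. For $z,z'$ in the respective supports we have $|\ell(z-a)|\le4s$ and $|\ell(z'-a')|\le4s$. So $\ell(z-z')\ge4s$.

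Put $N_r^+=N_r\cup N_{r/2}$. By (3.2), each ball of radius $r$ meets at most $C$ of the sets $\operatorname{supp}\chi_{r,a}$, $a\in N_r^+$.

*Step 2: tests and averages at a fixed scale.* Define $\varphi_{r,a}=\vartheta\circ\chi_{r,a}$, $\ \sigma_r=\sum_{a\in N_r}\varphi_{r,a}$ and

$$u_r=1-\vartheta(\sigma_r)+\sum_{a,a'\in N_r^+}\chi_{r,a}\,\chi_{r,a'}\Big[1-b\Big(\frac{P_a-P_{a'}}{608\,r^2}\Big)\Big]\ \ge0.$$

Only pairs with $\|a-a'\|<16r$ contribute. For them, by (2.4), the argument of $b$ is affine with derivative of norm $\le1/r$. Hence $u_r$ is $r$-tame. Next,

$$u_r(z)=0\quad\text{if }\operatorname{dist}(z,E)<2r.\tag{3.3}$$

To see this, take $a_0\in N_r$ with $\|z-a_0\|<3r$. Then $\chi_{r,a_0}(z)=1$, so $\sigma_r(z)\ge1$. If $\chi_{r,a}(z)\chi_{r,a'}(z)\ne0$, then $a,a',a_0$ have mutual distances $<16r$. Thus (2.3) gives $\|P_a(z)-P_{a'}(z)\|\le16r\cdot38r=608r^2$, and the bracket vanishes.

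Consider the open set $U_r=\{u_r<\frac14\}$. For $z\in U_r$ we have $\sigma_r(z)>\frac12$. Since $b$ has bounded support, we also have

$$\|P_a(z)-P_{a'}(z)\|\le Cr^2\quad\text{if }a,a'\in N_r^+\text{ and }\chi_{r,a}(z),\chi_{r,a'}(z)\ge\tfrac12.\tag{3.4}$$

On $U_r$ define the average

$$Q_r=\sigma_r^{-1}\sum_{a\in N_r}\varphi_{r,a}P_a.$$

Let $z\in U_r$, and let $a'\in N_r^+$ satisfy $\chi_{r,a'}(z)\ge\frac12$. In the sum $Q_r-P_{a'}=\sum_a(\varphi_{r,a}/\sigma_r)(P_a-P_{a'})$, the terms with $\chi_{r,a}(z)<\frac12$ vanish near $z$. So (2.4), (3.2) and (3.4) yield, at the point $z$,

$$\|Q_r-P_{a'}\|+r\|DQ_r-DP_{a'}\|\le Cr^2,\qquad|D^2Q_r|\le C.\tag{3.5}$$

If $z\in U_r\cap U_{2r}$, take $a'\in N_r$ with $\chi_{r,a'}(z)\ge\frac12$. By (3.1) and $N_r\subset N_r^+\cap N_{2r}^+$, this point can be used in (3.5) at both scales. Therefore

$$\|Q_r-Q_{2r}\|+r\|DQ_r-DQ_{2r}\|\le Cr^2\quad\text{on }U_r\cap U_{2r}.\tag{3.6}$$

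*Step 3: choice of the scale.* Put

$$S=\sum_r r^4u_r^8,\qquad t=S^{1/4}.$$

By (3.3), the terms with large $r$ vanish on any given bounded set. The $r$-th term is bounded by $Cr^4$, its derivative by $Cr^3$, and the Lipschitz constant of its derivative by $Cr^2$. So $S\in C^{1,1}$, and we may estimate termwise. The definition gives

$$u_r\le(t/r)^{1/2}.\tag{3.7}$$

Using $u_r\le C$ for $r\le t$ and (3.7) for $r>t$, we obtain

$$\begin{aligned}\|DS\|&\le C\sum_rr^3u_r^7\le C\sum_{r\le t}r^3+C\sum_{r>t}t^{7/2}r^{-1/2}\le Ct^3,\\ |D^2S|&\le C\sum_rr^2u_r^6\le C\sum_{r\le t}r^2+C\sum_{r>t}t^3r^{-1}\le Ct^2.\end{aligned}\tag{3.8}$$

Now let $\omega_r=1-\vartheta(32^4S/r^4)$. Its support lies in $\{t\le r/32\}$, and this set is contained in $U_r\cap U_{2r}$ by (3.7). By (3.8), $\omega_r$ is $r$-tame.

*Step 4: gluing.* For each $\rho$ define

$$h_\rho=\omega_\rho Q_\rho+\sum_{r>\rho}(\omega_r-\omega_{r/2})\,Q_r,$$

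where each product is set to zero outside the support of its scalar factor. Given $z$, let $r$ be the least power of $2$ with $r\ge\rho$ and $r\ge32\,t(z)$. Near $z$ we then have $\omega_s=0$ for $\rho\le s<r$ and $\omega_s=1$ for all $s\ge2r$. Hence

$$h_\rho=Q_{2r}+\omega_r\,(Q_r-Q_{2r})\quad\text{near }z,$$

and $z\in U_r\cap U_{2r}$. By (3.5) and (3.6), $|D^2h_\rho|(z)\le C$. Thus $\operatorname{Lip}(Dh_\rho)\le C$.

Further, $h_\rho-h_{2\rho}=\omega_\rho(Q_\rho-Q_{2\rho})$ is bounded by $C\rho^2$, and its derivative by $C\rho$. So $h_\rho$ and $Dh_\rho$ converge uniformly as $\rho\downarrow0$. The limit $h$ satisfies $\operatorname{Lip}(Dh)\le C$.

*Step 5: the values on $E$.* Let $e\in E$. Then $t(e)=0$ by (3.3), so $h_\rho=Q_\rho$ near $e$. Since $\chi_{\rho,e}(e)=1$, (3.2) shows that $e\in\operatorname{supp}\varphi_{\rho,a}$ implies $\|a-e\|<16\rho$. Applying (2.3) and (2.4) to $Q_\rho-P_e=\sum_a(\varphi_{\rho,a}/\sigma_\rho)(P_a-P_e)$, we get

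$$\|h_\rho(e)-P_e(e)\|\le C\rho^2,\qquad\|Dh_\rho(e)-DP_e\|\le C\rho.$$

Hence $h$ extends the field.

*Step 6: the case* (Y2). For each $\tau\in T$, apply Steps 1–5 to the real-valued field $P_a(\cdot)(\tau)$, always with the same nets, functionals and cut-off functions. This gives $h^\tau$ with $\operatorname{Lip}(Dh^\tau)\le C$.

Fix $z$. The numbers $\chi_{r,a}(z)$ and $\sigma_r(z)$ do not depend on $\tau$. Each $u_r(z)$ is continuous in $\tau$, and so is the uniformly convergent sum $S(z)$. Consequently $h_\rho^\tau(z)$ is a finite sum of continuous functions of $\tau$; terms with $\sigma_r(z)\le\frac12$ vanish for all $\tau$. By uniform convergence, $h(z):=(h^\tau(z))_{\tau\in T}$ belongs to $C(T)$. Finally,

$$|h^\tau(z+w)-h^\tau(z)-Dh^\tau(z)w|\le C\|w\|^2\qquad\forall\tau\in T.$$

So $\tau\mapsto Dh^\tau(z)w$ is a uniform limit of continuous difference quotients, and it defines the Fréchet derivative of $h$. Clearly $\operatorname{Lip}(Dh)\le C$, and $h$ extends the field. ∎

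## 4 Point-Based Approximations on Finite-Dimensional Spaces

We now obtain the positive answer. It holds on the whole set $\Omega$, which need not be convex or bounded.

**Proposition 3** *(representation)* *Let $\dim X<\infty$, let $Y$ be admissible, and let $\Sigma$ be a PBA with constant $K$ for a continuous $f:\Omega\to Y$. Fix $x^0\in\Omega$ and put $g=\Sigma(\cdot,x^0)$.*

*(i) There is a function $h_0:\mathcal F(\Omega)\to Y$ with $\operatorname{Lip}(Dh_0)\le CK$, where $C$ depends only on $\dim X$ and $Y$, such that*

$$\Sigma(x',x)=g(x')+h_0(\delta(x))+Dh_0(\delta(x))\,(\delta(x')-\delta(x))\qquad\forall x,x'\in\Omega.\tag{4.1}$$

*(ii) If $f$ is locally Lipschitz, then $\Sigma$ is a partial linearization on $\Omega$.*

*Proof* (i) The set $\delta(\Omega)$ is isometric to $\Omega$, hence doubling. Apply Prop. 2 to the field of Prop. 1.

(ii) Setting $x'=x$ in (4.1) gives $f=g+h_0\circ\delta$. So $g$ is locally Lipschitz. Now (4.1) is (1.3) for $Z=\mathcal F(\Omega)\times Y$, $\gamma=(\delta,g)$ and $h(z,y)=h_0(z)+y$. ∎

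*Application to generalized equations*

Given $M$ in (1.1), define $\tilde M:\mathcal F(\Omega)\rightrightarrows Y$ by

$$\tilde M(\delta(x))=g(x)+M(x)\ \text{ for }x\in\Omega,\qquad\tilde M(z)=\emptyset\ \text{ for }z\notin\delta(\Omega).$$

**Corollary 1** *Under the hypotheses of Prop. 3(i), the isometry $(x,y)\mapsto(\delta(x),y)$ maps the graph of $f+M$ onto the graph of $h_0+\tilde M$. A sequence $\{x_k\}\subset\Omega$ satisfies (1.2) if and only if $z_k=\delta(x_k)$ satisfies Josephy's iteration*

$$0\in h_0(z_k)+Dh_0(z_k)(z_{k+1}-z_k)+\tilde M(z_{k+1}).\tag{4.2}$$

*Every sequence (4.2) which starts in $\delta(\Omega)$ arises in this way.*

*Proof* The first assertion is the identity $f=g+h_0\circ\delta$, and the second is (4.1). The third holds since $\tilde M$ is empty outside $\delta(\Omega)$. ∎

Strong, pseudo- and upper regularity in the sense of [12] are metric properties of the graph. They therefore pass between the two generalized equations with the same ranks, as do all convergence estimates for the iterates.

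**Remark 2** In the setting of Prop. 3(ii), the composed form assumed in [12, Prop. 8] is no restriction on a PBA. One need not know $h$ and $\gamma$ in order to perform the modified Newton step used there, because

$$f(x_k)+Dh(\gamma(x_0))(\gamma(x)-\gamma(x_k))=f(x_k)+\Sigma(x,x_0)-\Sigma(x_k,x_0).$$

## 5 Point-Based Approximations which are not Partial Linearizations

By (2.2), a PBA prescribes certain "mixed second derivatives" of $h$. We prescribe positive values for one order of differentiation and zero for the other. For a single pair of directions this is compatible with $h\in C^{1,1}$. We show that it becomes impossible for suitable large families of directions.

### 5.1 The common scheme

Suppose that the following data are given for each $n\ge1$. Their dependence on $n$ is not indicated.

(B1) Points $p_1,\dots,p_n,q_1,\dots,q_n\in X$ with mutual distances $\ge10$. The union $A_n$ of the balls $p_i+2B$ and $q_k+2B$ lies in $122nB\setminus\{0\}$, and the sets $4^{-n}A_n$ are pairwise disjoint.

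(B2) Functions $G_1,\dots,G_n:X\to[-1,1]$ with $\operatorname{Lip}(G_i)\le5$ which vanish outside $2B$.

(B3) Unit vectors $y_{ik}\in Y$ for $1\le i,k\le n$.

We put

$$R_n(x',x)=\sum_{i,k=1}^nG_k(x'-p_i)\,G_i(x-q_k)\,y_{ik},\qquad R(x',x)=\sum_{n\ge1}16^{-n}R_n(4^nx',4^nx).$$

**Lemma 1** *For each continuous $f:X\to Y$, the function $\Sigma(x',x)=f(x')+R(x',x)$ is a PBA for $f$ with constant $100$.*

*Suppose that $\Sigma$ is a partial linearization near $0$. Then there are $c,\Lambda>0$ and, for all large $n$, maps $\gamma_n:c4^nB_X\to Z$ and $h_n:c4^nB_Z\to Y$ such that*

$$\gamma_n(0)=0,\quad Dh_n(0)=0,\quad\operatorname{Lip}(\gamma_n)\le\Lambda,\quad\operatorname{Lip}(Dh_n)\le\Lambda,$$

$$Dh_n(\gamma_n(x))\,\gamma_n(x')=R_n(x',x)\qquad\forall x,x'\in A_n.\tag{5.1}$$

*Proof* The series converges uniformly, so $R$ is continuous. If $R(x',x)\ne0$, then exactly one triple $(n,i,k)$ contributes. In this case $\|R(x',x)\|\le16^{-n}$ and $\|x'-x\|\ge6\cdot4^{-n}$, which gives (2.1)(a). In (2.1)(b), the points $x',x''$ involve at most two pairs $(n,i)$, and $x,\bar x$ involve at most two pairs $(n,k)$. So at most four triples contribute, each at most $25\|x-\bar x\|\|x''-x'\|$.

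Now let (1.3) hold near $0$. Since $R(0,\cdot)=R(\cdot,0)=0$, formula (2.2) yields

$$\big(Dh(\gamma(x))-Dh(\gamma(0))\big)\big(\gamma(x')-\gamma(0)\big)=R(x',x)\quad\text{for }x,x'\text{ near }0.$$

It suffices to put $\gamma_n(x)=4^n(\gamma(4^{-n}x)-\gamma(0))$ and $h_n(z)=16^nh(\gamma(0)+4^{-n}z)-4^nDh(\gamma(0))z$. ∎

All arguments of $\gamma_n$ and $h_n$ used below have norm at most a constant times $n^3$. They thus lie in the domains for large $n$. In the rest of this section, $O(\alpha)$ denotes a quantity of norm at most $C\alpha$, where $C$ depends only on $\Lambda$. *Random signs* are independent and uniformly distributed on $\{-1,1\}$, and $\mathbb E$ denotes expectation.

The next lemma says that a random perturbation hardly changes the mean derivative if the sum of its squared increments is small. The norm of the perturbation may nevertheless be large. The telescoping argument is familiar from the study of smooth bump functions, cf. [5, chap. V].

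**Lemma 2** *Let $w_1,\dots,w_l\in Z$ with $\sum_j\|w_j\|^2\le\eta^2$, $\eta>0$, and let $W=\sum_j\varepsilon_jw_j$ with random signs $\varepsilon_j$. Let $\phi$ be real-valued with $\operatorname{Lip}(D\phi)\le\Lambda$ on the ball of radius $\eta+\sum_j\|w_j\|$ around $z$. Then*

$$\big|\,\mathbb E[\varepsilon_1\phi(z+W)]-D\phi(z)w_1\big|\le3\Lambda\eta\|w_1\|.$$

*Proof* Let $w_1\ne0$, $v=w_1/\|w_1\|$ and $W'=W-\varepsilon_1w_1$. Add the terms of $W'$ one at a time and use Taylor's formula. The linear terms have mean zero, so

$$|\mathbb E\phi(z'+W')-\phi(z')|\le\tfrac12\Lambda\eta^2\quad\text{for }z'=z\text{ and }z'=z+\eta v.$$

The derivative $D\phi(\cdot)v$ differs from $(\phi(\cdot+\eta v)-\phi(\cdot))/\eta$ by at most $\frac12\Lambda\eta$. Hence $|\mathbb E\,D\phi(z+W')v-D\phi(z)v|\le2\Lambda\eta$. Finally, the mean of $\varepsilon_1\phi(z+W)$ over $\varepsilon_1$ differs from $D\phi(z+W')w_1$ by at most $\frac12\Lambda\|w_1\|^2$. ∎

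### 5.2 Infinite-dimensional domains

A bounded function may have total correlation of order $n^{1/2}$ with $n$ orthogonal functions. We need $n$ functions on $X$, each close to a Lipschitz function, for which Lipschitz functions have a much smaller total correlation. The construction combines averaging along a quotient map, an idea going back to Lindenstrauss [15], with Schoenberg's embedding by positive definite kernels [17].

**Lemma 3** *Let $\dim X=\infty$ and $n\ge1$. There are a compact probability space $\Theta$, continuous maps $\iota:\Theta\to B_X$ and $\rho_1,\dots,\rho_n:\Theta\to[-1,1]$, and functions $G_i$ as in* (B2) *such that*

$$\mathbb E[(G_i\circ\iota)\,\rho_i]\ge\tfrac14\qquad(i=1,\dots,n),\tag{5.2}$$

$$\sum_{i=1}^n\big|\mathbb E[(F\circ\iota)\,\rho_i]\big|\le2n^{1/4}\operatorname{Lip}(F)\quad\text{for all Lipschitz }F:B_X\to\mathbb R.\tag{5.3}$$

*Proof* Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry the arc-length distance $|\cdot|$. Let $\Theta$ be the product of $2^n$ copies of $\mathbb T$, indexed by the vectors $\nu\in\{-1,1\}^n$. We equip $\Theta$ with its Haar probability and the metric $d(\theta,\theta')=\sum_\nu|\theta_\nu-\theta'_\nu|$. The map

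$$\varphi:\Theta\to\mathbb T^n,\qquad\varphi(\theta)=\sum_\nu\theta_\nu\,\nu,$$

is a surjective homomorphism. Put $\rho_i=\cos\varphi_i$. Then $\mathbb E\rho_i^2=\frac12$ and $|\rho_i(\theta)-\rho_i(\theta')|\le\min\{2,d(\theta,\theta')\}$.

*The map $\iota$.* The Fourier coefficients of $e^{-|\cdot|}$ on $\mathbb T$ are positive multiples of $(1-(-1)^je^{-\pi})/(1+j^2)$. So $e^{-d}$ is a positive definite kernel on $\Theta$. Hence there is a map $J$ from $\Theta$ into the unit sphere of a Hilbert space with $\langle J\theta,J\theta'\rangle=e^{-d(\theta,\theta')}$. It satisfies

$$\min\{1,d(\theta,\theta')\}\le\|J\theta-J\theta'\|^2\le2d(\theta,\theta').$$

As $J(\Theta)$ is compact, some orthogonal projection $\Pi$ of finite rank fulfills $\|\Pi J\theta-J\theta\|\le\frac1{16}$ for all $\theta$. Take $L$ from Thm. 2 for the range of $\Pi$, and put $\iota=L\Pi J$. Then

$$\|\iota\theta-\iota\theta'\|\le\sqrt{2d(\theta,\theta')},\qquad|\rho_i(\theta)-\rho_i(\theta')|\le2\|J\theta-J\theta'\|\le4\|\iota\theta-\iota\theta'\|+\tfrac14.\tag{5.4}$$

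*Proof of (5.2).* The function $\tilde G_i(x)=\inf_\theta\,(\rho_i(\theta)+4\|x-\iota\theta\|)$ is $4$-Lipschitz and $\ge-1$. By (5.4), $\rho_i-\frac14\le\tilde G_i\circ\iota\le\rho_i$. So

$$G_i(x)=\min\{1,\tilde G_i(x)\}\cdot\min\{1,\max\{0,2-\|x\|\}\}$$

satisfies (B2), and $\mathbb E[(G_i\circ\iota)\rho_i]\ge\frac12-\frac14$.

*Proof of (5.3).* Let $\operatorname{Lip}(F)\le2^{-1/2}$. Averaging $F\circ\iota$ over the cosets of $\ker\varphi$ gives a function $\bar F$ on $\mathbb T^n$ with

$$\mathbb E[(F\circ\iota)\rho_i]=\int\bar F(\alpha)\cos\alpha_i\,d\alpha,$$

where $d\alpha$ is the Haar probability. The cube is the convex hull of its vertices, so each $v\in\mathbb R^n$ can be written as $\sum_\nu t_\nu\nu$ with $\sum_\nu|t_\nu|=\|v\|_\infty$. Hence (5.4) gives $|\bar F(\alpha+v)-\bar F(\alpha)|\le\|v\|_\infty^{1/2}$. With $\lambda=n^{1/4}$, put

$$F_1(\alpha)=\inf_{v\in\mathbb R^n}\big(\bar F(\alpha+v)+\lambda\|v\|_\infty\big).$$

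Then $0\le\bar F-F_1\le1/(4\lambda)$. Also, $F_1$ is $\lambda$-Lipschitz for the maximum norm, so $\sum_i|\partial_iF_1|\le\lambda$ almost everywhere. Integration by parts for $F_1$ and Bessel's inequality for $\bar F-F_1$ give

$$\sum_i\Big|\int\bar F\cos\alpha_i\,d\alpha\Big|\le\lambda+\frac{\sqrt n}{4\lambda}=\tfrac54n^{1/4}.$$

Since $\frac54\sqrt2<2$, (5.3) follows. ∎

**Proposition 4** *Let $\dim X=\infty$ and $Y\ne\{0\}$. Then every continuous $f:X\to Y$ has a PBA on $X$ which is not a partial linearization on any neighborhood of $0$.*

*Proof* By Riesz' lemma, there are points $p_i,q_k$ of norm $20$ with mutual distances $\ge10$. Then $18\le\|x\|\le22$ on $A_n$, so (B1) holds. Take the $G_i$ from Lemma 3, and let all $y_{ik}$ be equal to one unit vector $y$.

Assume that $\Sigma$ from Lemma 1 is a partial linearization near $0$. Fix a large $n$, and put $\phi=y^*\circ h_n$, where $y^*\in Y^*$ and $\|y^*\|=y^*(y)=1$.

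Let $\theta^1,\dots,\theta^n,\hat\theta^1,\dots,\hat\theta^n$ be random points of $\Theta$ and $\varepsilon_i,\hat\varepsilon_k$ be random signs, all independent. With $\tau=n^{-5/8}$ define

$$\xi_i=\gamma_n(p_i+\iota\theta^i),\quad\zeta_k=\gamma_n(q_k+\iota\hat\theta^k),\quad a_{ik}=\rho_k(\theta^i)\,\rho_i(\hat\theta^k),\quad W=\tau\sum_i\varepsilon_i\xi_i+\tau\sum_k\hat\varepsilon_k\zeta_k.$$

The vectors $\xi_i,\zeta_k$ have norm $\le21\Lambda$. By (5.1),

$$D\phi(\zeta_k)\xi_i=G_k(\iota\theta^i)\,G_i(\iota\hat\theta^k),\qquad D\phi(\xi_i)\zeta_k=0.\tag{5.5}$$

We evaluate the number

$$\kappa=\frac1{n^2\tau^2}\sum_{i,k}\mathbb E\big[a_{ik}\,\varepsilon_i\hat\varepsilon_k\,\phi(W)\big]$$

in two ways. Fix $k$, and let $W_k=W-\tau\hat\varepsilon_k\zeta_k$. This vector is independent of $(\hat\varepsilon_k,\hat\theta^k)$. For a given value of $W_k$, consider

$$\Phi(\zeta)=\phi(W_k+\zeta)-\phi(W_k)-\frac{\phi(W_k+\tau\zeta)-\phi(W_k-\tau\zeta)}{2\tau}.$$

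Its derivative is

$$D\Phi(\zeta)=D\phi(W_k+\zeta)-\tfrac12D\phi(W_k+\tau\zeta)-\tfrac12D\phi(W_k-\tau\zeta),$$

which has norm $\le\Lambda\|\zeta\|$. So $F(x)=\Phi(\gamma_n(q_k+x))$ has Lipschitz constant $O(1)$ on $B_X$, whatever the value of $W_k$. By (5.3), the mean over $\hat\theta^k$ of $\sum_ia_{ik}\varepsilon_i\Phi(\zeta_k)$ is therefore $O(n^{1/4})$.

The mean over $\hat\varepsilon_k$ of $\hat\varepsilon_k\phi(W)/\tau$ equals $\phi(W_k+\zeta_k)-\phi(W_k)-\Phi(\zeta_k)$. Summing over $k$, we obtain

$$\kappa=\frac1{n^2\tau}\sum_{i,k}\mathbb E\big[a_{ik}\,\varepsilon_i\big(\phi(W_k+\zeta_k)-\phi(W_k)\big)\big]+O\Big(\frac{n^{1/4}}{n\tau}\Big).$$

Now fix all random points of $\Theta$. Apply Lemma 2 to $W_k$ with $w_1=\tau\xi_i$ and $\eta=21\Lambda\tau\sqrt{2n}$, once at $z=\zeta_k$ and once at $z=0$. Since $D\phi(0)=0$, this gives

$$\kappa=\frac1{n^2}\sum_{i,k}\mathbb E\big[a_{ik}\,D\phi(\zeta_k)\xi_i\big]+O(\tau\sqrt n)+O\Big(\frac{n^{1/4}}{n\tau}\Big).\tag{5.6}$$

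Both errors are $O(n^{-1/8})$. By (5.5), (5.2) and independence, each expectation in (5.6) is at least $\frac1{16}$.

The derivation of (5.6) did not use (5.5), and it is symmetric in the two families of vectors. So (5.6) also holds with $D\phi(\xi_i)\zeta_k=0$ in place of $D\phi(\zeta_k)\xi_i$. Thus $\frac1{16}\le Cn^{-1/8}$ with $C$ independent of $n$, which is false for large $n$. ∎

### 5.3 Values in $L^p$ for $p<2$

Here the gain over $n^{1/2}$ comes from the norm of $Y^*$. An additional difficulty is that $2n$ separated points on a line cannot stay in a bounded set. We overcome it by passing through a logarithmic number of scales.

**Proposition 5** *Let $X\ne\{0\}$, and let $Y=L^p(\mu)$ be infinite-dimensional with $1\le p<2$. Then every continuous $f:X\to Y$ has a PBA on $X$ which is not a partial linearization on any neighborhood of $0$.*

*Proof* Fix a unit vector $e\in X$ and put

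$$p_i=(100n+10i)e,\qquad q_k=(110n+10k)e,\qquad G_i(x)=\max\{0,1-\|x\|\}.$$

Then $100n\le\|x\|\le122n$ on $A_n$, and (B1), (B2) hold. Let the $y_{ik}$ be unit vectors with pairwise disjoint supports. Let $y^*_{ik}$ be norming functionals with the same supports. Any sum of $n$ distinct functionals $\pm y_{ik}^*$ then has norm $n^{1-1/p}$.

Assume again that $\Sigma$ from Lemma 1 is a partial linearization near $0$. For large $n$, put $\phi_{ik}=y_{ik}^*\circ h_n$ and

$$z_i=\gamma_n(p_i-e),\quad\xi_i=\gamma_n(p_i)-z_i,\qquad\hat z_k=\gamma_n(q_k-e),\quad\zeta_k=\gamma_n(q_k)-\hat z_k.$$

Then $\xi_i,\zeta_k=O(1)$ and $z_i,\hat z_k=O(n)$. By (5.1),

$$\big(D\phi_{ik}(\hat z_k+\zeta_k)-D\phi_{ik}(\hat z_k)\big)\xi_i=1,\qquad\big(D\phi_{ik}(z_i+\xi_i)-D\phi_{ik}(z_i)\big)\zeta_k=0.\tag{5.7}$$

With random signs, let $V=\sum_i\varepsilon_i\xi_i+\sum_k\hat\varepsilon_k\zeta_k$ and

$$\kappa_k(\tau,z)=\frac1{n\tau^2}\sum_i\mathbb E\big[\varepsilon_i\hat\varepsilon_k\,\phi_{ik}(z+\tau V)\big],\qquad\Delta_k(s)=\frac1{ns}\sum_i\big(D\phi_{ik}(\hat z_k+s\zeta_k)-D\phi_{ik}(\hat z_k)\big)\xi_i.$$

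We claim that, for $0<\tau\le2n^2$ and $\tau\le s\le2n^3$,

$$\kappa_k(\tau,\hat z_k)=\Delta_k(s)+O\Big(\frac s{\tau n^{1/p}}\Big)+O\Big(\frac{\tau\sqrt n}s\Big).\tag{5.8}$$

Indeed, let $w=\hat z_k+\tau(V-\hat\varepsilon_k\zeta_k)$. By Taylor's formula in $Y$, the mean over $\hat\varepsilon_k$ of $\hat\varepsilon_kh_n(\hat z_k+\tau V)/\tau$ is

$$\frac{h_n(w+\tau\zeta_k)-h_n(w-\tau\zeta_k)}{2\tau}=\frac{h_n(w+s\zeta_k)-h_n(w)}s+O(s).$$

Apply the functional $(n\tau)^{-1}\sum_i\varepsilon_iy^*_{ik}$, which has norm $1/(\tau n^{1/p})$, and take expectations. This gives

$$\kappa_k(\tau,\hat z_k)=\frac1{n\tau s}\sum_i\mathbb E\big[\varepsilon_i\big(\phi_{ik}(w+s\zeta_k)-\phi_{ik}(w)\big)\big]+O\Big(\frac s{\tau n^{1/p}}\Big).$$

Now Lemma 2, used with $w_1=\tau\xi_i$ and $\eta=\Lambda\tau\sqrt{2n}$ at the points $\hat z_k+s\zeta_k$ and $\hat z_k$, yields (5.8).

Put $\beta=\frac1{2p}-\frac14>0$ and $\lambda=n^{1/2+\beta}$. For large $n$ we have $2\le\lambda\le n$. If $\lambda/2\le s/\tau\le\lambda$, both errors in (5.8) are $O(n^{-\beta})$. Since $\Delta_k(1)=1$ by (5.7), we get

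$$\kappa_k(1/\lambda,\hat z_k)=1+O(n^{-\beta}).$$

For $\tau\le n^2$, we may use the same $s=\lambda\tau$ for both $\tau$ and $2\tau$. This gives

$$\kappa_k(2\tau,\hat z_k)=\kappa_k(\tau,\hat z_k)+O(n^{-\beta}).$$

Starting from $1/\lambda$, we reach some $\tau^*\in[n^2,2n^2)$ after $O(\log n)$ doublings. Hence $\kappa_k(\tau^*,\hat z_k)=1+O(n^{-\beta}\log n)$.

At this scale the base point can be moved. The function $\phi_{ik}(\hat z_k+\cdot)-\phi_{ik}$ has Lipschitz constant $O(n)$. Taking the mean over $\hat\varepsilon_k$ first, we find $\kappa_k(\tau^*,\hat z_k)-\kappa_k(\tau^*,0)=O(n/\tau^*)=O(1/n)$. Averaging over $k$, we arrive at

$$\frac1{(n\tau^*)^2}\sum_{i,k}\mathbb E\big[\varepsilon_i\hat\varepsilon_k\,\phi_{ik}(\tau^*V)\big]=1+O(n^{-\beta}\log n).$$

Now interchange the roles of the two families and use the second equation in (5.7). The same argument, with the same $\tau^*$, shows that the left-hand side is $O(n^{-\beta}\log n)$. This is a contradiction for large $n$. ∎

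Both proofs use only mixed differences of $\Sigma$. They therefore also exclude representations with an arbitrary additional term $g(x')$, as in (4.1). The effect has nothing to do with irregularity of the equation, since for $X=Y$ one may take $f=\mathrm{id}$.

## 6 The Resulting Characterization

For the usual spaces of values, the question of the introduction is now settled.

**Corollary 2** *Let $X\ne\{0\}$ be a Banach space and $Y=L^p(\mu)\ne\{0\}$ with $1\le p\le\infty$. The following statements are equivalent.*

*(i) Every PBA of a locally Lipschitz $Y$-valued function on an open set $\Omega\subset X$ is a partial linearization on $\Omega$.*

*(ii) Every such PBA is a partial linearization near each point of $\Omega$.*

*(iii) $\dim X<\infty$, and either $p\ge2$ or $\dim Y<\infty$.*

*Proof* Under (iii), $Y$ is admissible, so (i) follows from Prop. 3. Evidently (i) implies (ii). If (iii) fails, then Prop. 4 or Prop. 5 with $f=0$ shows that (ii) fails. ∎

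**Remark 3** *(the hypotheses of Prop. 2)* The proof of Prop. 3 uses the assumptions on $X$ and $Y$ only through Prop. 2. Hence Prop. 4 shows that the doubling condition cannot be dropped there, even for $Y=\mathbb R$. Prop. 5 shows that the condition on $Y$ cannot be dropped, even for the set $E=\delta(\mathbb R)\subset\mathcal F(\mathbb R)$, which is isometric to a line.

For this set $E$, there is also no *linear* operator $\mathcal E$ extending real-valued Whitney fields with $\operatorname{Lip}(D\mathcal EP)\le CK$. Otherwise, let $P$ be a field with values in the reflexive space $Y=\ell^{3/2}$. The linear functional $y^*\mapsto\mathcal E(y^*\circ P)(z)$ is bounded, by Taylor's formula at a point of $E$. It thus defines an element $h(z)\in Y$. The uniform bounds show, as in Step 6, that $h$ extends $P$ with $\operatorname{Lip}(Dh)\le CK$. This contradicts Prop. 5.

**Remark 4** *(limits of the results)* Corollary 2 concerns outer functions $h\in C^{1,1}$, as in Robinson's example. The convergence analysis in [12] also admits $h\in C^1$. We do not know whether every PBA of a locally Lipschitz function has a representation (1.3) in that wider sense. Nor do we characterize all Banach spaces $Y$ for which Prop. 3 holds.

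## References

1. Azagra, D., Le Gruyer, E., Mudarra, C.: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. 274, 3003–3032 (2018)
2. Azagra, D., Mudarra, C.: $C^{1,\omega}$ extension formulas for 1-jets on Hilbert spaces. Adv. Math. 389, 107928 (2021)
3. Benyamini, Y., Lindenstrauss, J.: Geometric Nonlinear Functional Analysis, Vol. 1. Amer. Math. Soc., Providence (2000)
4. Bruè, E., Di Marino, S., Stra, F.: Linear Lipschitz and $C^1$ extension operators through random projection. J. Funct. Anal. 280, 108868 (2021). arXiv:1801.07533
5. Deville, R., Godefroy, G., Zizler, V.: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)
6. Dontchev, A.L.: Local analysis of a Newton-type method based on partial linearization. Lectures in Applied Mathematics 32, 295–306 (1996)
7. Dubei, M., Tymchatyn, E.D., Zagorodnyuk, A.: Free Banach spaces and extension of Lipschitz maps. Topology 48, 203–212 (2009)
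8. Dvoretzky, A.: Some results on convex bodies and Banach spaces. In: Proc. Internat. Sympos. Linear Spaces (Jerusalem 1960), pp. 123–160. Jerusalem Academic Press, Jerusalem (1961)
9. Glaeser, G.: Étude de quelques algèbres tayloriennes. J. Analyse Math. 6, 1–124 (1958)
10. Johanis, M., Kryštof, V., Zajíček, L.: On Whitney-type extension theorems on Banach spaces for $C^{1,\omega}$, $C^{1,+}$, $C^{1,+}_{\rm loc}$, and $C^{1,+}_{\rm B}$-smooth functions. J. Math. Anal. Appl. 532 (2024)
11. Josephy, N.H.: Newton's method for generalized equations and the PIES energy model. Ph.D. Dissertation, University of Wisconsin-Madison (1979)
12. Klatte, D., Kummer, B.: Approximations and generalized Newton methods. Math. Program. 168, 673–716 (2018)
13. Le Gruyer, E.: Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. Geom. Funct. Anal. 19, 1101–1118 (2009)
14. Lee, J.R., Naor, A.: Extending Lipschitz functions via random metric partitions. Invent. Math. 160, 59–95 (2005)
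15. Lindenstrauss, J.: On nonlinear projections in Banach spaces. Michigan Math. J. 11, 263–287 (1964)
16. Robinson, S.M.: Newton's method for a class of nonsmooth functions. Set-Valued Anal. 2, 291–305 (1994)
17. Schoenberg, I.J.: Metric spaces and positive definite functions. Trans. Amer. Math. Soc. 44, 522–536 (1938)
18. Weaver, N.: Lipschitz Algebras, 2nd edn. World Scientific, Singapore (2018)
19. Wells, J.C.: Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differential Geom. 8, 135–152 (1973)
20. Whitney, H.: Analytic extensions of differentiable functions defined in closed sets. Trans. Amer. Math. Soc. 36, 63–89 (1934)
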